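# When Does Diversification Leave a Trace? Equivalence and Singularity of DPP-Thompson Sampling and Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched Bayesian optimization often chooses its evaluation points by independent draws from a randomized rule such as Thompson Sampling (TS). The DPP-BBO framework makes each batch more diverse by reweighting it with a determinant. We ask how much this changes the law of the entire infinite run. The runs with and without reweighting have the same null events for every base rule if and only if the maximum information gain satisfies $\sum_n(\gamma_n/n)^2<\infty$. In that case diversification changes no regret rate that holds in probability. For TS with a Matérn-$\nu$ prior in dimension $d$, we prove that the runs are equivalent when $\nu>d/2$ and mutually singular when $\nu\le d/2$, and we determine their relative entropy up to constants. In the equivalent regime, the two algorithms can be coupled to make identical queries forever, with probability tending to one as the batch size grows.

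## 1 INTRODUCTION

When expensive experiments can run in parallel, a popular strategy is to draw $B$ independent Thompson samples per round. Such draws can be redundant. Nava, Mutný and Krause (2022) therefore multiply the probability of a batch by $\det(I+\sigma^{-2}K)$, where $K$ is its posterior covariance matrix and $\sigma^2$ is the noise variance. They call this recipe DPP-BBO, after determinantal point processes, and its Thompson instance DPP-TS.

They prove a regret bound slightly below their bound for TS. In their experiments, DPP-TS explores more at first and later appears to behave like TS. Neither finding says how different the algorithms are. The determinant acts in every round, and it couples more points as $B$ grows. We therefore ask:

*Given the complete infinite record of a run, can one tell whether diversification was switched on?*

If this cannot be done with certainty, then no almost sure convergence rate separates the two algorithms.

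### 1.1 Our Contribution

We find the exact condition on the kernel under which diversification preserves null events for every base rule. Under this condition, we compare the probabilities of all events uniformly in the horizon, the batch size and the objective. Regret rates then transfer in both directions.

For TS with a Matérn prior, we prove that the threshold is $\nu=d/2$. Above it, we give matching bounds on the relative entropy of the infinite runs, uniformly in $B$ and $\sigma\le1$. At and below it, we find the growth rate of this entropy in the horizon.

## 2 BACKGROUND

**Batch Bayesian Optimization.** The domain $\mathcal X$ is a compact metric space. The objective $f$ is continuous, fixed or random, with maximizer $x^\star$. Round $t$ selects a batch $X_t$ of $B$ points and observes $f$ there with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The data after round $t$ are $D_t$. We number the queries $x_1,x_2,\dots$ consecutively. When $i$ and $t$ appear together, $t=\lceil i/B\rceil$. The regret of a query is $f(x^\star)-f(x_i)$, and the simple regret is the smallest regret so far.

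**Gaussian Processes and Information Gain.** The model has a continuous kernel $k$ with $k(x,x)\le1$. For a finite list $A$ of points, repetitions allowed, let $\Delta(A)=\det(I+\sigma^{-2}K_A)$, with $K_A$ the prior kernel matrix. Let $u(x\mid A)$ be the posterior variance at $x$ after observing $A$, divided by $\sigma^2$. The usual update formulas give

$$\Delta(A,x)=\Delta(A)\big(1+u(x\mid A)\big),\qquad \frac{u(x\mid A)}{1+u(z\mid A)}\le u(x\mid A,z)\le u(x\mid A)\le\sigma^{-2}.\tag{1}$$

The same determinant formed with the posterior kernel is $\Delta(X\mid A)=\Delta(A,X)/\Delta(A)$. We write

$$\gamma_n=\tfrac12\max_{|A|=n}\log\Delta(A),\qquad \Gamma=\sum_{n\ge1}(\gamma_n/n)^2 .$$

Along a run, $u_i(x)=u(x\mid x_1,\dots,x_{i-1})$, and $U_t=u_{(t-1)B+1}$ is this function at the start of round $t$. The *gain* of query $i$ is $g_i=\log(1+u_i(x_i))$.

**Equivalence and Singularity.** Two probability measures are *equivalent* if they have the same null events. They are *singular* if some event has probability one under the first and zero under the second.

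## 3 RELATED WORK

**Batched TS.** Bayesian regret bounds for TS are due to Russo and Van Roy (2014) and, with batches, to Kandasamy et al. (2018). Takeno and Iwazaki (2026a) prove high-probability $\tilde O(\sqrt T)$ cumulative regret for sequential TS with smooth priors. Takeno and Iwazaki (2026b) give frequentist bounds in which the batch size enters additively.

**DPPs in Batched BO.** Kathuria et al. (2016) combine DPPs with confidence bounds. The closest work is that of Nava et al. (2022), whose bound concerns a variant, DPP-TS-alt, that leaves the first point of each batch unweighted. Sugiura et al. (2026) obtain a comparable simple regret bound for another diversified method. These results compare upper bounds. To our knowledge, the laws of the runs have not been compared. In Appendix C.3 we adapt the decomposition of a regularized DPP into a determinantal part and independent draws (Dereziński et al., 2020).

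**Changes of Measure.** The Hellinger criterion for singularity is due to Kakutani (1948) and, for adapted sequences, to Kabanov et al. (1977). Our moment bound has the form of concentrated differential privacy (Bun and Steinke, 2016), and it uses a pathwise budget as do Feldman and Zrnic (2021). Maciazek (2026) bounds divergences of TS when the data change, whereas we change the algorithm.

**Information Gain and Localization.** Lemma 7 is the elliptical potential counting argument (see Flynn and Reeb, 2025). Janz et al. (2026) prove $\gamma_n\asymp n^{d/(2\nu+d)}$ for Matérn kernels, and Wang (2026) gives a local bound. Lemmas 9 and 10 rederive such bounds to track the noise level. Near-optimal sets are used by Grill et al. (2018) for Brownian motion and by Iwazaki (2025) for smooth priors. Lemma 11(a) uses a translation argument like those of Samorodnitsky and Shen (2013).

## 4 DIVERSIFICATION AS A CHANGE OF MEASURE

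**Definition 1 (The Two Runs).** A *base rule* assigns to each history $D_{t-1}$ a distribution $p_t$ on $\mathcal X$. Let $\Delta_t(X)=\Delta(X\mid X_1,\dots,X_{t-1})$. We denote by $P$ the law of $(f,D_1,D_2,\dots)$ when $X_t\sim p_t^{\otimes B}$. We denote by $Q$ its law when $X_t$ instead has density

$$\ell_t(X)=\frac{\Delta_t(X)}{\int\Delta_t\,dp_t^{\otimes B}}$$

with respect to $p_t^{\otimes B}$.

Thus $Q$ is DPP-BBO with exact sampling. If $f\sim\mathrm{GP}(0,k)$ and $p_t$ is the posterior law of $x^\star$, then $P$ is batched TS and $Q$ is DPP-TS.

The likelihood ratio after $T$ rounds is $W_T=\prod_{t\le T}\ell_t(X_t)$, which depends only on the observed record. The relative entropy $\mathrm{KL}_T=\mathbb E_Q\log W_T$ increases to $\mathrm{KL}_\infty=\mathrm{KL}(Q\|P)$.

Nava et al. compute the conditional law of the last point of a batch. We need a version for every position.

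**Lemma 2 (Sequential Form).** *Under $Q$, given $f$ and the first $i-1$ queries and observations, $x_i$ has law*

$$q_i(dx)=\frac{1+a_i(x)}{1+\bar a_i}\,p_t(dx),\qquad 0\le a_i\le u_i,\qquad \bar a_i=\int a_i\,dp_t .$$

*In particular, $(1+\sigma^{-2})^{-1}\le dq_i/dp_t\le1+\sigma^{-2}$.*

The proof is in Appendix A. A small tilt of size $g$ costs relative entropy of order $g^2$. The gains typically have an infinite sum, but their squares may be summable.

## 5 EQUIVALENCE AND SINGULARITY

### 5.1 An exact criterion for DPP-BBO

**Theorem 3 (General Kernels).**

*(a) Suppose $\Gamma<\infty$. For every base rule, batch size and objective, $P$ and $Q$ are equivalent and $\mathrm{KL}_\infty\le2\Gamma$. For every event $E$ and every $0<\theta<\sigma^2/(1+\sigma^2)$,*

$$Q(E)\le P(E)\exp\sqrt{8\Gamma\log(1/P(E))},\qquad P(E)\le C(\theta,\sigma,\Gamma)\,Q(E)^{\theta},$$

*where the first bound is read as $0$ when $P(E)=0$.*

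*(b) Suppose $\Gamma=\infty$. For every $B$, there is a base rule for which $P$ and $Q$ are singular for every objective.*

Part (a) covers finite domains, linear and squared exponential kernels, and Matérn kernels with $\nu>d/2$. The model need not be correctly specified.

**Corollary 4 (Regret Transfer).** *Fix $k$ and $\sigma$ with $\Gamma<\infty$. A sequence of events has probability tending to zero under $P$ if and only if it does under $Q$, even if the batch size varies along the sequence. Hence both algorithms have the same regret rates in probability. If $\Omega=\mathbb E(\max f-\min f)\in(0,\infty)$, their expected simple regrets $r_P,r_Q$ at any horizon satisfy*

$$r_Q\le r_P\exp\sqrt{8\Gamma\log(\Omega/r_P)} .$$

### 5.2 Sharp bounds for DPP-TS

From now on $f\sim\mathrm{GP}(0,k)$ has continuous paths and a unique maximizer, and the base rule is TS.

**Proposition 5 (Large Batches).** *If $\Gamma<\infty$, then $\mathrm{KL}_\infty\to0$ as $B\to\infty$.*

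These three results are proved in Appendix B. The rule in Theorem 3(b) deliberately visits uncertain points. TS rarely does so, yet our main result shows that it has the same threshold.

**Theorem 6 (Matérn Priors).** *Let $\mathcal X=[0,1]^d$, and let $k$ be a unit-variance Matérn kernel of smoothness $\nu>0$. Let $0<\sigma\le1$, $B\ge1$ and $N=\sigma^{-d/\nu}$.*

*(a) If $\nu>d/2$, then $P$ and $Q$ are equivalent, and*

$$\mathrm{KL}_\infty\asymp N\,(1+B/N)^{-\frac{2\nu-d}{2\nu+d}} .$$

*(b) If $\nu\le d/2$, then $P$ and $Q$ are singular. For all $T$ beyond a threshold depending on $k,\sigma,B$,*

$$\mathrm{KL}_T\asymp\begin{cases}\sigma^{-2}\log\log T,&\nu=d/2,\\ \sigma^{-2}(\log T)^{\frac d{2\nu}-1},&\nu<d/2.\end{cases}$$

*The constants in $\asymp$ depend only on $\nu$, $d$ and the length scale.*

For the common Matérn-5/2 prior, the runs are thus equivalent up to dimension four and singular from dimension five. In case (a), Pinsker's inequality gives a coupling in which the infinite runs coincide except with probability

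$$C\,\sigma^{-\frac{2d}{2\nu+d}}B^{-\frac{2\nu-d}{4\nu+2d}} .$$

The lower bounds come from late exploration. By round $e^{CL}$, the algorithm has made order $\sigma^2L^{1+d/(2\nu)}$ clearly suboptimal queries, most with posterior variance at least of order $1/L$. Each such query contributes order $(\sigma^2L)^{-2}$ to the divergence. Appendix C gives the proof.

## 6 CONSEQUENCES AND COMPARISONS

**Regret Guarantees.** For $B=1$, Corollary 4 carries the $\tilde O(\sqrt T)$ cumulative regret bound of Takeno and Iwazaki (2026a) over to DPP-TS, in probability. This applies to the squared exponential kernel and to Matérn kernels with $\nu>\max(2,d/2)$. For the latter, bounds of order $\sqrt{T\gamma_T}$ are polynomially larger. Frequentist guarantees transfer in the same way, and so do lower bounds.

**Variants.** The proof of the event bounds uses only the conclusion of Lemma 2. They therefore hold for DPP-TS-alt too. Nava et al. also propose turning diversification off after $T_{\rm init}$ rounds. By the chain rule, the relative entropy of $Q$ with respect to that run is $\mathrm{KL}_\infty-\mathrm{KL}_{T_{\rm init}}$, which tends to zero when $\Gamma<\infty$.

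**Where Diversification Can Help.** Theorem 6 shows that the runs differ greatly when noise is low and batches are small. This is consistent with the gains Nava et al. report at $\sigma=0.01$ and $B=5$.

Diversification can also make rare failures rarer, so it may improve *expected* regret. Take two independent unit-variance arms, $B=1$ and $p_t(2)=1/(t+1)$. Until arm 2 is played, $Q$ selects it with probability $(1+\sigma^{-2})/t+O(t^{-2})$. The probability of missing it for $T$ rounds is therefore of order $T^{-1}$ under $P$ and $T^{-1-\sigma^{-2}}$ under $Q$. In particular, $\theta$ in Theorem 3 cannot exceed $\sigma^2/(1+\sigma^2)$.

## 7 CONCLUSIONS

With fixed positive noise and $\Gamma<\infty$, determinantal reweighting changes a run by a bounded amount of information and preserves its rates in probability. For TS this amount vanishes as batches grow. For Matérn priors with $\nu\le d/2$, the reweighting can eventually be detected with certainty, although the relative entropy grows at most polylogarithmically. All results assume exact sampling of the batches, and none covers noise-free observations.

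## A THE LIKELIHOOD RATIO

*Proof of Lemma 2.* Let $A=(x_1,\dots,x_{i-1})$, and let $Z$ denote the points after $x_i$ in its batch. By (1), the conditional density of $x_i$ with respect to $p_t$ is proportional to

$$\int\Delta(A,Z)\big(1+u(x\mid A,Z)\big)\,p_t^{\otimes|Z|}(dZ).$$

So $a_i(x)$ can be taken to be a weighted average of the values $u(x\mid A,Z)\in[0,u_i(x)]$. ∎

**Lemma 7.** *In any finite query sequence, the $n$-th largest gain is at most $2\gamma_n/n$. Hence $\sum_ig_i^2\le4\Gamma$ along every run. For a sequence appended to a list $A$, the $n$-th largest gain is also at most $\frac1n\max_{|X|=n}\log\Delta(X\mid A)$.*

*Proof.* Keep the $n$ queries with the largest gains and delete the others in the sequence. By (1), the retained gains do not decrease, and they now sum to the corresponding log determinant. ∎

Let $\tilde g_i\le g_i$ be the gain of $x_i$ when it is placed last in its batch. Define the squared conditional Hellinger distance

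$$H_t^2=1-\mathbb E_P\big[\ell_t^{1/2}\mid D_{t-1}\big]=\tfrac12\mathbb E_Q\big[(1-\ell_t^{-1/2})^2\mid D_{t-1}\big].$$

**Lemma 8.** *We have*

$$2\,\mathbb E_Q\sum_{t\le T}H_t^2\le\mathrm{KL}_T\le\tfrac12\,\mathbb E_Q\sum_{i\le TB}\tilde g_i^2 .$$

*If $\sum_tH_t^2=\infty$ holds $Q$-almost surely, then $P$ and $Q$ are singular.*

*Proof.* By the chain rule, we may treat each round separately. The lower bound is the standard comparison of relative entropy with Hellinger distance.

Relative entropy with respect to a product measure is at most the sum over coordinates of the expected conditional relative entropy given all other coordinates (Han's inequality; Boucheron et al., 2013, Chapter 4). Here each conditional law has the form $q\propto e^vp_t$, with $v\ge0$ and $v(x_i)=\tilde g_i$. The upper bound follows from

$$\mathrm{KL}(q\|p_t)=\mathbb E_qv+\log\mathbb E_qe^{-v}\le\mathbb E_q(v+e^{-v}-1)\le\tfrac12\mathbb E_qv^2 .$$

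Finally, $W_T^{-1/2}/\prod_{t\le T}(1-H_t^2)$ is a nonnegative $Q$-martingale, so it is almost surely bounded. Divergence of $\sum H_t^2$ thus forces $W_T\to\infty$ under $Q$. Under $P$, the nonnegative martingale $W_T$ is almost surely bounded. ∎

## B PROOFS FOR GENERAL KERNELS

### B.1 Equivalence and regret transfer

*Proof of Theorem 3(a).* Lemmas 7 and 8 give $\mathrm{KL}_\infty\le2\Gamma$. Lemma 2 gives

$$W_T=\prod_{i\le TB}\frac{1+a_i(x_i)}{1+\bar a_i}.$$

Fix $\alpha>1$ and put $\chi(v)=\log(1+\alpha(e^v-1))$ for $v\ge0$. Then $\chi(0)=0$, $\chi'(0)=\alpha$, $1\le\chi'\le\alpha$, and $\chi''=\chi'(1-\chi')\ge-\alpha(\alpha-1)$. Taylor's theorem yields

$$(1+a)^\alpha\exp\big(-\tfrac12\alpha(\alpha-1)\log^2(1+a)\big)\le1+\alpha a\qquad(a\ge0).$$

Integrate with $a=a_i(x)$ against $p_t$, and use $1+\alpha\bar a_i\le(1+\bar a_i)^\alpha$ and $a_i\le u_i$. This shows that $W_T^\alpha\exp(-\frac12\alpha(\alpha-1)\sum_{i\le TB}g_i^2)$ is a $P$-supermartingale given $f$. By Lemma 7,

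$$\mathbb E_P[W_T^\alpha\mid f]\le e^{2\alpha(\alpha-1)\Gamma}.\tag{2}$$

For the reverse direction, let $\beta=\theta/(1-\theta)<\sigma^2$. The logarithms of $(1+a)^{-\beta}$ and $1-\beta a$ are smooth on $[0,\sigma^{-2}]$ and agree to first order at zero. So for some $c=c(\beta,\sigma)>0$,

$$(1+a)^{-\beta}e^{-c\log^2(1+a)}\le1-\beta a\qquad(0\le a\le\sigma^{-2}).$$

Since $1-\beta\bar a_i\le(1+\bar a_i)^{-\beta}$, the same argument gives $\mathbb E_QW_T^{-1-\beta}=\mathbb E_PW_T^{-\beta}\le e^{4c\Gamma}$.

For events determined by $(f,D_T)$, Hölder's inequality now gives

$$Q(E)\le e^{2(\alpha-1)\Gamma}P(E)^{1-1/\alpha},\qquad P(E)\le e^{4c\Gamma}Q(E)^\theta .$$

These bounds extend to all events by approximation in the measure $P+Q$, and they imply equivalence. Choosing $\alpha=1+\sqrt{\log(1/P(E))/(2\Gamma)}$ gives the stated form. ∎

*Proof of Corollary 4.* The event bounds do not involve $B$ or $T$, which proves the first claim. Simple regret lies in $[0,\max f-\min f]$. Apply Hölder's inequality with (2) conditionally on $f$, and then again over $f$. This gives $r_Q\le e^{2(\alpha-1)\Gamma}\Omega^{1/\alpha}r_P^{1-1/\alpha}$. Choose $\alpha$ as above, with $r_P/\Omega$ in place of $P(E)$. ∎

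### B.2 Necessity of the criterion

*Proof of Theorem 3(b).* Fix $z_0\in\mathcal X$, let $z_t$ be a measurably chosen maximizer of $U_t$, and set $p_t=\frac12(\delta_{z_0}+\delta_{z_t})$. By Lemma 2, each query equals $z_0$ with conditional probability bounded below. The number of such queries therefore grows linearly, and $U_t(z_0)=O(1/t)$ almost surely under $Q$.

The batches $X=(z_0,\dots,z_0)$ and $X'=(z_t,z_0,\dots,z_0)$ each have base probability at least $2^{-B}$. So $\sqrt{\ell_t}$ is within $2^{(B+1)/2}H_t$ of one at both. Since $1\le\Delta_t\le(1+\sigma^{-2})^B$,

$$U_t(z_t)-BU_t(z_0)\le\Delta_t(X')-\Delta_t(X)\le C(\sigma,B)H_t .$$

On the event $\sum H_t^2<\infty$, the nonincreasing sequence $v_i=\max_xu_i(x)$ is thus almost surely square summable.

Appending any $n$ points to $x_1,\dots,x_n$ and using (1) gives

$$2\gamma_n\le\sum_{i\le n}v_i+nv_{n+1}\le2\sum_{i\le n}v_i .$$

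Hardy's inequality then gives $\Gamma\le4\sum v_i^2<\infty$, a contradiction. So $\sum H_t^2=\infty$ almost surely, and Lemma 8 applies. ∎

### B.3 Large batches

*Proof of Proposition 5.* Almost surely, all queries lie in the support $\mathcal S$ of $p_1$. Let $S(A)$ be the supremum of the sum of squared gains over sequences in $\mathcal S$ appended to $A$. Split the first batch into two halves $A_1,A_2$.

For points of $A_1$, the value $\tilde g_i$ is at most the gain obtained by listing $A_1$ after $A_2$. All other queries come after $A_1$. Lemma 8 therefore gives

$$\mathrm{KL}_\infty\le\tfrac12\mathbb E_Q[S(A_1)+S(A_2)].\tag{3}$$

With $v(A)=\sup_{x\in\mathcal S}u(x\mid A)$, Lemma 7 gives $S(A)\le\sum_n\min\{v(A),2\gamma_n/n\}^2$.

Cover $\mathcal S$ by finitely many small balls of positive $p_1$-mass. By Lemma 2, the number of points of $A_j$ in each ball tends to infinity in probability as $B\to\infty$. Predict $f(x)$ by averaging the observations in a ball containing $x$. Since $k$ is uniformly continuous and the balls are arbitrarily small, $v(A_j)\to0$ in probability. Dominated convergence finishes the proof. ∎

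## C PROOFS FOR MATÉRN PRIORS

Put $\kappa=d/(2\nu)$, so that $N=\sigma^{-2\kappa}\ge1$. Constants $c,C>0$ depend only on the kernel and may change between lines. Probabilities and expectations are under $Q$.

We use the following standard facts. The spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. The paths are continuous and have a unique maximizer on any given cube (Kim and Pollard, 1990, Lemma 2.6). The posterior under $Q$ is the usual Gaussian one. Given $D_{t-1}$, the point $x^\star$ has law $p_t$ and is independent of $X_t$.

### C.1 Preliminary lemmas

**Lemma 9.** *Divide a cube of side $h\le1$ into $m^d$ equal cells, with $m$ at least a constant $m_0$. If each cell contains at least $r\ge1$ observations, the posterior variance on the cube is at most $C((h/m)^{2\nu}+\sigma^2/r)$. This also holds for $\sigma=0$.*

*Proof.* Pick one observed point $z$ per cell, and let $\delta=h/m$ and $s=\lceil\nu\rceil$. Local polynomial reproduction (Wendland, 2005, Theorem 3.14, rescaled to the cube) gives, for each $x$, weights $b_z$ with these properties: $\sum|b_z|\le C$; $b_z=0$ when $|z-x|>C\delta$; and $\sum b_z\pi(z)=\pi(x)$ for every polynomial $\pi$ of degree at most $s$. By Taylor's theorem,

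$$\Big|1-\sum b_ze^{\mathrm i\omega\cdot(z-x)}\Big|\le C\min\{1,(\delta|\omega|)^{s+1}\}.$$

Integrating the square against $C|\omega|^{-2\nu-d}$ gives $\operatorname{Var}(f(x)-\sum b_zf(z))\le C\delta^{2\nu}$. Average $r$ such predictors built from disjoint observations. The noise adds variance at most $C\sigma^2/r$. ∎

Define the decreasing function $\psi(z)=C\log(e/z)$ for $z\le1$ and $\psi(z)=Cz^{-1/(1+\kappa)}$ for $z\ge1$, with $C$ large enough. Then $\psi(z)\le C'z^{-1/(1+\kappa)}$ for all $z>0$.

**Lemma 10.** *We have $2\gamma_n/n\le\psi(n/N)$. For $0<\varepsilon\le1$, every query sequence has at most $CN\varepsilon^{-1-\kappa}$ queries with $u_i(x_i)\ge\varepsilon$. The number of these in a cube of side $h\le1$ is at most*

$$CNh^d\varepsilon^{-1-\kappa}+C\sigma^{-1}\varepsilon^{-3/2}.$$

*Proof.* Take $n$ points in a cube of side $h$. Condition on exact values of $f$ at one point in each of $m^d$ cells. By Lemma 9, this splits their kernel matrix into two positive semidefinite parts, one of rank at most $m^d$ and one of trace at most $Cn(h/m)^{2\nu}$. Taking $m=\lfloor(j/2)^{1/d}\rfloor$ bounds the $j$-th eigenvalue by

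$$\lambda_j\le Cnh^{2\nu}j^{-1-1/\kappa}$$

for all $j$ above a constant. The remaining eigenvalues are at most $n$, so for $h=1$ the bound holds for every $j$. With $z=n/N$,

$$\frac{2\gamma_n}n\le\int_0^1\log\big(1+Cz^{-1/\kappa}s^{-1-1/\kappa}\big)\,ds\le\psi(z).$$

If $n$ queries have $u_i(x_i)\ge\varepsilon$, their log determinant is at least $n\varepsilon/2$, as in Lemma 7. This gives the first count. Within a cube of side $h$, summing the eigenvalue bounds gives

$$n\varepsilon/2\le C(nh^{2\nu}\sigma^{-2})^{\kappa/(1+\kappa)}+C\log(1+n\sigma^{-2}).$$

The second count follows from $\log(1+y)\le3y^{1/3}$. ∎

**Lemma 11.**

*(a) $p_1(E)\ge c\operatorname{vol}(E)$ for every Borel set $E\subset\mathcal X$.*

*(b) Suppose $Q(\|f\|_\infty\le M\mid D_{t-1})\ge1/2$, and a cube $E\subset\mathcal X$ of side $h$ has received at most $r$ queries before round $t$. Then*

$$p_t(E)\ge\tfrac14\exp\big(-CM^2(h^{-2\nu}+r/\sigma^2)\big).$$

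*(c) For $0<w\le1$, the set $\{f\ge f(x^\star)-w\}$ can be covered by $R$ cubes of a deterministic side $h\le1$, where $h^{2\nu}\le w^2\log(e/w)$ and $\mathbb ER\le C$.*

*Proof.* Let $\|\cdot\|$ be the reproducing kernel norm of a Gaussian process. The Cameron–Martin formula and Hölder's inequality give, for any measurable set $\mathcal A$ of paths and any $\alpha>1$,

$$\Pr(f+\varphi\in\mathcal A)\le e^{(\alpha-1)\|\varphi\|^2/2}\Pr(f\in\mathcal A)^{1-1/\alpha}.\tag{4}$$

By Fourier scaling, a fixed smooth bump rescaled to width $h\le1$ has squared prior norm at most $Ch^{-2\nu}$. The squared posterior norm is larger by $\sigma^{-2}\sum_i\varphi(x_i)^2$, summed over the observations (Srinivas et al., 2010).

(b) Take a bump $0\le\varphi\le3M$ that attains $3M$ and is supported inside $E$. If $\|f\|_\infty\le M$, then $f+\varphi$ is maximized in $E$. Apply (4) to the posterior with $\alpha=2$.

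(a) Extend $f$ stationarily to $\mathbb R^d$, and let $x^\dagger$ maximize it on $[-2,2]^d$. The same bump argument shows that $\Pr(x^\dagger\in[-1,1]^d)>0$. By stationarity, $\Pr(x^\dagger\in v+E)\le p_1(E)$ for every $v\in[-2,1]^d$. Integrating over $v$ gives

$$3^dp_1(E)\ge\Pr(x^\dagger\in[-1,1]^d)\operatorname{vol}(E).$$

(c) Divide $\mathcal X$ into $m^d$ cells, with $m=\lceil(w^2\log(e/w))^{-1/(2\nu)}\rceil$. Let $E_j$ be the open concentric triple of cell $j$. Take a bump $\varphi_j$ supported in $E_j$ and equal to $2w$ on cell $j$, so that $\|\varphi_j\|^2\le C/\log(e/w)$.

If cell $j$ meets the set in question, then $f+\varphi_j$ is maximized in $E_j$. Let $R$ count these cells. Using (4) with $\alpha=1+\log(e/w)$, and $\sum_jp_1(E_j)\le3^d$, we get

$$\mathbb ER\le C\sum_jp_1(E_j)^{1-1/\alpha}\le Cm^{d/\alpha}\le C.\qquad∎$$

**Lemma 12.** *Let $n\ge\max(2,\sigma^{-2})$. With probability at least $1-4n^{-3}$, all $i\le n$ satisfy*

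$$f(x^\star)-f(x_i)\le C\sigma\sqrt{\max\{U_t(x_i),U_t(x^\star)\}\log n}+1/n .$$

*Proof.* Given $D_{t-1}$, let $\xi$ be $f$ minus its posterior mean. It is centered Gaussian, and conditioning reduces variances, so $\operatorname{Var}(\xi(x)-\xi(x'))\le C|x-x'|^{\min(\nu,1)}$. Apply a Gaussian union bound on a grid of mesh $n^{-C}$, and the Dudley and Borell inequalities to the oscillation in each grid cell. Except with conditional probability $n^{-5}$, this gives

$$|\xi(x)|\le C\sigma\sqrt{U_t(x)\log n}+1/(4n)\quad\text{for all }x.$$

Apply this to $f$ and to an independent posterior draw $\tilde f$ with maximizer $x\sim p_t$. Since $\tilde f(x)\ge\tilde f(x^\star)$, the claimed inequality holds for $x$ except with probability $2n^{-5}$. By Lemma 2, replacing $x$ with $x_i$ multiplies this probability by at most $1+\sigma^{-2}\le2n$. Sum over $i\le n$. ∎

The next lemma replaces the probability matching property of TS.

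**Lemma 13.** *Let $\phi_i:\mathcal X\to[0,1]$ be determined by $f$ and the first $i-1$ queries and observations. Each of*

$$\mathbb E\sum_i\phi_i(x_i)\qquad\text{and}\qquad\mathbb E\sum_i\int\phi_i\,dp_t$$

*is at most twice the other plus $CN$. Moreover, for $0<\varepsilon\le1$,*

$$\mathbb E\,\#\big\{i:\max\{U_t(x_i),U_t(x^\star)\}\ge\varepsilon\big\}\le C(B+N\varepsilon^{-1-\kappa}).\tag{5}$$

*Proof.* The density $dq_i/dp_t$ is at most $2$ on $\{u_i<1/3\}$. If $\bar a_i\le1$, it is everywhere at least $1/2$. If $\bar a_i>1$, it is at most $2/3$ on $\{u_i<1/3\}$, so $q_i(u_i\ge1/3)\ge1/3$. Hence each of $\int\phi_i\,dq_i$ and $\int\phi_i\,dp_t$ is at most twice the other plus $3q_i(u_i\ge1/3)$. By Lemma 10, these errors have expected sum at most $CN$.

Take $\phi_i=1\{u_i\ge\varepsilon\}$. Since $\mathbb E\,p_t(u_i\ge\varepsilon)=Q(u_i(x^\star)\ge\varepsilon)$, Lemma 10 gives $\mathbb E\,\#\{i:u_i(x^\star)\ge\varepsilon\}\le CN\varepsilon^{-1-\kappa}$. As $U_t\le u_{i-B}$ for $i>B$, this proves (5) for $U_t(x^\star)$. Applying the comparison to $\phi_i=1\{U_t\ge\varepsilon\}$ then proves it for $U_t(x_i)$. ∎

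### C.2 Lower bounds and singularity

Put $\bar U_t=\int U_t\,dp_t$, $s_t=\max_{x\in X_t}U_t(x)$ and $n_L=\sigma^2L^{1+\kappa}$.

**Lemma 14 (Late Exploration).** *For each $\eta\in(0,1)$ there are positive constants $C_\eta,c_\eta,\tau$ and $\zeta\le1$, depending only on $\eta$ and the kernel, with the following property. Call $L$ admissible if $n_L\ge C_\eta(N+B)$. Set $\varepsilon_L=\zeta/(\sigma^2L)$ and*

$$\Lambda_L=\sum_{t\le e^{\tau L}}1\{B\bar U_t\le L^{-3}\}\;Q(s_t\ge\varepsilon_L\mid D_{t-1}).$$

*Then every admissible $L$ satisfies $4L^{-3}\le\varepsilon_L\le1$ and $Q(\Lambda_L\ge c_\eta n_L)\ge1-\eta$.*

*Proof.* We choose $C_\eta\ge1$ last. Admissibility gives $(\sigma^2L)^{1+\kappa}\ge C_\eta$, so $L$ is as large as we wish. It also gives

$$\sigma^{-2}\le L,\qquad N\le L^\kappa,\qquad B\le L^{1+\kappa}.$$

In particular $\zeta/L\le\varepsilon_L\le1$, which proves the first claim. Below, $o(1)$ tends to zero as $C_\eta\to\infty$, uniformly over admissible $\sigma,B,L$.

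Choose $M\ge1$ and $\rho,\delta>0$ so that both of the following hold with probability at least $1-\eta/4$:

- $Q(\|f\|_\infty\le M\mid D_t)\ge1/2$ for all $t\ge0$.
- $f\le f(x^\star)-\delta$ on some subcube of $\mathcal X$ of side $\rho$.

The first is possible by Doob's maximal inequality, and the second because $f$ is continuous and nonconstant. Call this event $G$. Call a query *bad* if its regret is at least $\delta$.

*Step 1: There are many bad queries.* Divide $\mathcal X$ into $m^d$ cells, with $m=\lceil L^{1/(2\nu)}\rceil$. Suppose the posterior condition above holds and a cell has fewer than $\sigma^2L$ queries. By Lemmas 11(b) and 2, the next batch hits that cell with probability at least

$$e^{-CM^2L}/(8L)\ge e^{-\tau L/2},$$

for a suitable $\tau\ge1$. Let $T_1=\lfloor e^{\tau L}\rfloor$. The probability that $G$ holds and the cell still has fewer than $\sigma^2L$ queries after round $T_1$ is at most

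$$\Pr\big(\mathrm{Bin}(T_1,e^{-\tau L/2})<L\big)\le e^{-L}.$$

Take a union bound over cells. A cube of side $\rho$ contains at least $(\rho m/2)^d$ of them. So on $G$, outside an event of probability $o(1)$, at least $2c_1n_L$ bad queries occur by round $T_1$, where $2c_1=(\rho/2)^d$.

*Step 2: The variance at the maximizer becomes negligible early.* Let $T_0=\lceil L^{C_0}\rceil$, with $C_0\ge1$. Since $U_t$ decreases in $t$, (5) gives

$$BT_0\,Q(U_{T_0}(x^\star)\ge\varepsilon)\le C(B+N\varepsilon^{-1-\kappa}).$$

Take $\varepsilon=L^{-5-\kappa}$ and use $U_{T_0}\le L$. If $C_0$ is large enough in terms of $\kappa$, then $B\,\mathbb EU_{T_0}(x^\star)\le CL^{-4}$.

The process $\bar U_t=\mathbb E[U_t(x^\star)\mid D_{t-1}]$ is a nonnegative supermartingale. By the maximal inequality and Markov's inequality, with probability $1-o(1)$,

$$B\bar U_t\le L^{-3}\quad\text{and}\quad U_t(x^\star)\le L^{-3}\qquad\text{for all }t\ge T_0.\tag{6}$$

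*Step 3: Few bad queries are early.* On the event of Lemma 12 with $n=BT_0$, every bad query up to round $T_0$ has

$$\max\{U_t(x_i),U_t(x^\star)\}\ge\min\{1,c\delta^2/(\sigma^2\log L)\}.$$

By (5), the expected number of queries with this property is at most

$$C\big(B+N+\sigma^2(\delta^{-2}\log L)^{1+\kappa}\big)=o(1)\,n_L .$$

So with probability $1-o(1)$, at most $c_1n_L$ bad queries occur by round $T_0$.

*Step 4: Late bad queries have large variance.* Apply Lemma 12 with $n=BT_1$, so that $\log n\le2\tau L$, and set $\zeta=\min\{1,c\delta^2/\tau\}$. Every bad query up to round $T_1$ then has $\max\{U_t(x_i),U_t(x^\star)\}\ge\varepsilon_L$. After round $T_0$, (6) forces $U_t(x_i)\ge\varepsilon_L$.

Let $Y_t$ count the queries of round $t$ with $U_t(x_i)\ge\varepsilon_L$, and let $I_t=1\{B\bar U_t\le L^{-3}\}$. For large $C_\eta$, we have shown that

$$Q\Big(\sum_{t\le T_1}I_tY_t\ge c_1n_L\Big)\ge1-\eta/2.\tag{7}$$

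*Step 5: From counts to conditional probabilities.* If $I_t=1$, then every query $i$ of round $t$ satisfies

$$q_i(U_t\ge\varepsilon_L)\le2L\bar U_t/\varepsilon_L\le1/B .$$

After the first counted query of the round, at most one more is therefore expected. Hence $\mathbb E[Y_t\mid D_{t-1}]\le2Q(s_t\ge\varepsilon_L\mid D_{t-1})$.

The partial sums of $\Lambda_L$ are predictable. Summing $I_tY_t$ over the rounds whose partial sum is at most $\lambda$ thus gives expectation at most $2\lambda$. By Markov's inequality, the event in (7) occurs together with $\Lambda_L\le\lambda$ with probability at most $2\lambda/(c_1n_L)$. Take $\lambda=\eta c_1n_L/4$. ∎

*Proof of the lower bounds and singularity in Theorem 6.* By (1), $\Delta_t(X_t)\ge1+s_t$ and $\int\Delta_t\,dp_t^{\otimes B}\le(1+\bar U_t)^B$. Suppose $L$ is admissible, $B\bar U_t\le L^{-3}$ and $s_t\ge\varepsilon_L$. Then

$$\log\ell_t\ge\varepsilon_L/2-L^{-3}\ge\varepsilon_L/4,\qquad\text{so}\qquad1-\ell_t^{-1/2}\ge\varepsilon_L/16 .$$

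Let $L$ range over admissible powers of two. A sum of $\varepsilon_L^2$ over any set of these is at most $4/3$ times its largest term. Taking conditional expectations and summing over rounds gives

$$\sum_{t\le T}H_t^2\ge c\sum_{L\le(\log T)/\tau}\varepsilon_L^2\Lambda_L.\tag{8}$$

By Lemma 14, each term on the right is at least $c_\eta\zeta^2\sigma^{-2}L^{\kappa-1}$ with probability at least $1-\eta$. So with probability at least $1-\eta$, this holds for infinitely many $L$. If $\kappa\ge1$, the series then diverges. Since $\eta$ is arbitrary, Lemma 8 proves singularity.

Now fix $\eta=1/2$. Lemma 8 and (8) give

$$\mathrm{KL}_T\ge c\,\sigma^{-2}\sum_{L\le(\log T)/\tau}L^{\kappa-1}.$$

For $\kappa>1$, use the largest term. For $\kappa=1$, there are eventually order $\log\log T$ terms. For $\kappa<1$, let $T\to\infty$ and use the smallest admissible power of two, which satisfies $L\asymp\sigma^{-2}(1+B/N)^{1/(1+\kappa)}$. This yields

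$$\mathrm{KL}_\infty\ge cN(1+B/N)^{-(1-\kappa)/(1+\kappa)},$$

and $(1-\kappa)/(1+\kappa)=(2\nu-d)/(2\nu+d)$. ∎

### C.3 The upper bound for $\nu>d/2$

Here $\kappa<1$, so $4\Gamma\le N\int_0^\infty\psi^2\le CN$. Theorem 3 gives equivalence, and it gives the upper bound when $z=B/N$ is bounded. Assume that $z$ exceeds a large constant, and put $\varepsilon=z^{-1/(1+\kappa)}$. By (3), it suffices to prove $\mathbb ES(A)\le CNz\varepsilon^2$ for each half $A$ of the first batch.

*Most of the first batch is independent.* Expand

$$\Delta(X)=\sum_{J\subset\{1,\dots,B\}}\det(\sigma^{-2}K_{X_J}).$$

Given $X_1$, draw $J$ with probability proportional to its term. Given $J$, the points with indices outside $J$ are independent with law $p_1$. Since $1+2\lambda\le(1+\lambda)^2$,

$$\mathbb E[2^{|J|}\mid X_1]=\frac{\det(I+2\sigma^{-2}K_{X_1})}{\Delta(X_1)}\le e^{2\gamma_B}\le e^{CB\varepsilon}.$$

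Thus $Q(|J|>B/6)\le e^{-cB}$. Outside this event, $A$ contains at least $B/6$ independent draws.

*Few points are missing from a regular design.* Divide $\mathcal X$ into $m^d$ cells, with $m=\lceil(\sigma^2\varepsilon)^{-1/(2\nu)}\rceil$. Then $m\ge m_0$ and $m^d\le CN\varepsilon^{-\kappa}=CB\varepsilon$. By Lemma 11(a), the independent draws place at least $c/\varepsilon$ points in each cell on average.

Let $r=\lceil c_2/\varepsilon\rceil$ with $c_2$ small. By Chernoff's bound and $B\ge1/\varepsilon$, a cell contains fewer than $r$ points of $A$ with probability at most $2e^{-c/\varepsilon}$. Let $F$ be an auxiliary list with $r$ points in each such cell. Using Lemma 9,

$$\mathbb E|F|\le CBe^{-c/\varepsilon},\qquad \sup_xu(x\mid A,F)\le C\varepsilon .$$

*Summing the gains.* Every list $X$ of $n$ points satisfies

$$\log\Delta(X\mid A)\le\log\Delta(F\mid A)+\log\Delta(X\mid A,F)\le2\gamma_{|F|}+Cn\varepsilon .$$

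By Lemmas 7 and 10, the $n$-th largest gain after $A$ is at most $\min\{\psi(n/N),\,C\varepsilon+2\gamma_{|F|}/n\}$. Use $\min(a,b+b')^2\le2\min(a,b)^2+2a^{3/2}\sqrt{b'}$ and compare sums with integrals:

$$\frac{S(A)}{2N}\le\int_0^\infty\min\{\psi(s),C\varepsilon\}^2ds+\Big(\frac{2\gamma_{|F|}}N\Big)^{1/2}\int_0^\infty\frac{\psi(s)^{3/2}}{\sqrt s}\,ds .$$

Splitting the first integral at $s=z$ bounds it by $Cz\varepsilon^2$. The second integral is finite, and $\gamma_{|F|}/N\le C(|F|/N)^{\kappa/(1+\kappa)}$. By Jensen's inequality, the second term has expectation at most

$$C\big(ze^{-c/\varepsilon}\big)^{\kappa/(2+2\kappa)}\le Cz\varepsilon^2,$$

because $1/\varepsilon$ is a positive power of $z$. This completes the proof of Theorem 6(a). ∎

### C.4 The upper bound for $\nu\le d/2$

Let $n=TB$ be large enough that $\varepsilon_0=1/(\sigma^2\log n)\le1$. Here $O(1)$ terms may depend on $\sigma$ and $B$, but not on $T$.

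Given $D_{t-1}$, an independent draw $x\sim p_t$ is exchangeable with $x^\star$. Therefore

$$\mathbb E\,U_t(x)^2\le2\,\mathbb E\big[U_t(x)^21\{U_t(x)\ge U_t(x^\star)\}\big].$$

Start from Lemma 8 and $\tilde g_i\le U_t(x_i)$. Apply Lemma 13, with the functions scaled by $\sigma^4$, before and after the last display. This gives

$$\mathrm{KL}_T\le4\,\mathbb E\sum_{i\le n}U_t(x_i)^21\{U_t(x_i)\ge U_t(x^\star)\}+O(1).\tag{9}$$

At a further cost of $O(1)$, discard:

- the failure event of Lemma 12;
- queries with $u_i(x_i)\le\varepsilon_0n^{-2}$, for which $U_t(x_i)=O(n^{-2})$ by (1);
- rounds containing a query with $u_i(x_i)>1/B$, of which there are $O(1)$ by Lemma 10.

For the remaining queries, (1) gives $U_t(x_i)\le(1+1/B)^Bu_i(x_i)\le e\,u_i(x_i)$.

Put $\varepsilon_j=2^{-j}\varepsilon_0$ for $j\in\mathbb Z$. Class $j$ consists of the remaining queries counted in (9) with $\varepsilon_j/2<u_i(x_i)\le\varepsilon_j$. A nonempty class has $\varepsilon_j<2$ and $2^{-j}>n^{-2}$. By Lemma 12, its queries have regret at most $w_j=C2^{-j/2}$. Choose a constant $j_1\ge1$ with $w_{j_1}\le1$.

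For $j\le j_1$, Lemma 10 bounds the contribution of class $j$ by $CN\varepsilon_j^{1-\kappa}$. These bounds sum to at most $CN\varepsilon_0^{1-\kappa}$ if $\kappa>1$, and to at most $CN\log(e/\varepsilon_0)$ if $\kappa=1$.

For $j>j_1$, Lemma 11(c) covers class $j$ by cubes of volume at most $C(j2^{-j})^\kappa$, whose expected number is at most $C$. The local count in Lemma 10 bounds its expected contribution by

$$C\varepsilon_j^2\Big(N(j2^{-j})^\kappa\varepsilon_j^{-1-\kappa}+\sigma^{-1}\varepsilon_j^{-3/2}\Big)=CN\varepsilon_0^{1-\kappa}j^\kappa2^{-j}+C\sigma^{-1}\varepsilon_j^{1/2}.$$

These terms sum to at most $CN\varepsilon_0^{1-\kappa}+O(1)$.

Finally, $N\varepsilon_0^{1-\kappa}=\sigma^{-2}(\log n)^{\kappa-1}$. When $\kappa=1$, we have $N\log(e/\varepsilon_0)\le\sigma^{-2}(1+\log\log n)$. For large $T$, we have $\log n\le2\log T$, and the $O(1)$ terms are absorbed. This completes the proof of Theorem 6(b). ∎
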